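\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\e}{\epsilon}
\newcommand{\de}{\delta}
\newcommand{\ka}{\kappa}
\newcommand{\al}{\alpha}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}

\begin{document}

\title{Confidence bands for densities:\\
the exact logarithmic level and its phase transitions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $f$ be a density on $\R^d$ and let $f_n$ be a kernel estimator of $f$.
Mokkadem and Pelletier (2006) consider confidence bands whose width is
proportional to $\de\sqrt{\max(f_n,\e_n)}$. They show that the non-coverage
probability is $\exp(-[\de^2/2+o(1)]w_n)$ when the truncation level $\e_n$
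decreases slowly and the speed $w_n$ is much larger than $\log n$. We compute
the exponent without these two restrictions, and with no tail condition on
$f$ or covering number condition on the kernel.
(i) At a critical order of $\e_n$, the constant $\de^2/2$ gives way to an
explicit Poissonian constant $\Gamma$; below this order the exponent vanishes
for all usual kernels.
(ii) At the speed $\log n$ an entropy term appears, and the sign of the
resulting exponent decides almost sure coverage.
(iii) We obtain the worst-case exponent over smoothness classes at every
speed.
(iv) Apart from explicit exceptional ratios of the bandwidths, we give
necessary and sufficient conditions for this exponent to be $\de^2/2$.
\end{abstract}

\section{Introduction}

Let $X_1,X_2,\ldots$ be independent observations from a density $f$ on $\R^d$.
The variance of a kernel estimator of $f(x)$ is roughly proportional to
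$f(x)$, so a confidence band for $f$ should become thinner where $f$ is small.
We study how thin it can be made there, and what this costs in coverage.

The classical bands rest on the limit law of the maximal deviation, obtained
by Bickel and Rosenblatt (1973) and Rosenblatt (1976) on compact sets where
$f$ is bounded away from zero. Gin\'e and Nickl (2010) and Chernozhukov,
Chetverikov and Kato (2014) construct adaptive bands, and Stute (1984) gives
the almost sure behaviour of the maximal deviation. Weighted deviations over
the whole space are studied by Gin\'e, Koltchinskii and Sakhanenko (2004),
Gin\'e, Koltchinskii and Zinn (2004), and Dony and Einmahl (2006). In the last
two papers the classical norming is obtained for weights $f^{-\beta}$ with
$\beta<1/2$, which leaves out the natural weight $f^{-1/2}$.

Mokkadem and Pelletier (2006) measure a band by the exponential rate of its
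non-coverage probability. We use their terminology.

\begin{defi}
A sequence of bands has \emph{logarithmic asymptotic level} $\gamma$ with
speed $w_n\to\infty$ if the probability that the $n$-th band misses $f$ is
$\exp(-[\gamma+o(1)]w_n)$. It is \emph{asymptotically almost sure} if, with
probability one, only finitely many of the bands miss $f$.
\end{defi}

Building on the deviations principles of Gao (2003) and of Mokkadem, Pelletier
and Worms (2005), they study the band formed by the intervals
\begin{equation}\label{band}
\mathcal I_n(x)=\left[f_n^*(x)-\de\frac{\sqrt{\ka\,(f_n(x)\vee\e_n)}}{v_n}\ ;\
f_n^*(x)+\de\frac{\sqrt{\ka\,(f_n(x)\vee\e_n)}}{v_n}\right].
\end{equation}
Here $f_n^*$ and $f_n$ are estimators with kernel $K$ and bandwidths $h_n^*$
and $h_n$, and $\ka=\int K^2$. Their main result (Theorems 3 and 4 there) is
that this band has level $\de^2/2$ with speed $w_n=nh_n^{*d}/v_n^2$, on compact
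sets and on $\R^d$, provided that $\e_n\to0$ and
\begin{equation}\label{MP}
\frac{h_n^*}{\e_n}\to0,\quad \frac{h_n^2}{\e_n}\to0,\quad
\frac{v_nh_n^{*2}}{\sqrt{\e_n}}\to0,\quad v_n\e_n^{3/2}\to\infty,\quad
\frac{v_n^2\e_n^2h_n^d}{h_n^{*d}}\to\infty,\quad
\frac{w_n}{\log(1/h_n^*)}\to\infty .
\end{equation}
Besides smoothness, they require a covering number condition on $K$ and, on
$\R^d$, a polynomial decay of $f$.

We know of no later work that determines the level outside (\ref{MP}). The
closest recent result is that of Portier (2026), who gives a non-asymptotic
variable width band for $\E f_n$ on the real line. It bounds the non-coverage
probability from above but does not identify its exponent. Cram\'er-type
theorems for maxima of self-normalized sums, such as those of Wu, Guo and Zhou
(2026), give Gaussian approximations with small relative error. They assume
bounded standardized moments, which kernel sums do not have, and we shall see
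that the Gaussian exponent is in general incorrect at the critical truncation.

Our results are the following.
\begin{itemize}
\item The critical order of $\e_n$ is $v_n^{-2}$ for comparable bandwidths,
whereas (\ref{MP}) forces $\e_n\gg v_n^{-2/3}$. When the bias is negligible,
the level on $\R^d$ is $\de^2/2$ above this order, an explicit constant
$\Gamma$ at this order, and zero below it (for all usual kernels).
\item When $w_n$ is of order $\log n$, as in the band of Bickel and
Rosenblatt, an entropy term must be subtracted. This yields the exact
threshold in $\de$ for almost sure coverage.
\item The largest non-coverage probability over a smoothness class is
$$\exp\Big(-\Big[\Gamma w_n-\log\frac1{\e_nh_n^{*d}}\Big]_++o(w_n)\Big).$$
\item The sufficient conditions (\ref{MP}) are replaced by five conditions
which are necessary and sufficient for the level to be $\de^2/2$ uniformly
over the class.
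\end{itemize}

Section 2 defines the bands and the constant $\Gamma$. Section 3 contains the
assumptions and the main results. In Section 4 we treat examples and show that
an additive correction of the width restores the level $\de^2/2$ at the
critical order. The theorems are proved in Section 5, and the auxiliary
results in the Appendix.

\section{Construction of the bands and of their exponent}

\subsection{Truncated bands}

The estimators in (\ref{band}) are
$$f_n^*(x)=\frac1{nh_n^{*d}}\sum_{i=1}^nK\Big(\frac{x-X_i}{h_n^*}\Big),\qquad
f_n(x)=\frac1{nh_n^{d}}\sum_{i=1}^nK\Big(\frac{x-X_i}{h_n}\Big).$$
Throughout the paper, $\de>0$ is fixed and the positive sequences involved
satisfy
$$h_n^*,\ h_n,\ \e_n\to0,\qquad v_n\to\infty,\qquad
w_n=\frac{nh_n^{*d}}{v_n^2}\to\infty,\qquad \frac{nh_n^d}{w_n}\to\infty .$$
For $C\subset\R^d$ we set
$$P_n(f,C)=\P\big(\exists x\in C,\ f(x)\notin\mathcal I_n(x)\big).$$
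As $K$ and $f$ will be continuous, this event is measurable for every $C$. The
effect of the truncation is governed by
$$\tau_n^*=\frac{nh_n^{*d}\e_n}{w_n}=v_n^2\e_n,\qquad
\tau_n=\frac{nh_n^{d}\e_n}{w_n}=\frac{v_n^2\e_nh_n^d}{h_n^{*d}} .$$
These ratios compare $w_n$ with the expected number of observations in a
window where $f$ equals $\e_n$.

\subsection{The exponent $\Gamma$}

Let $K$ be a bounded probability density and
$\psi(\theta)=\int(e^{\theta K}-1-\theta K)$. For $a,b\in\,]0,\infty[$ and
$\rho=(b/a)^{1/d}$, set
\begin{equation}\label{Lambda}
\Lambda_{a,b}(\theta,\theta')=\theta'+a\,\psi\Big(\frac\theta{\sqrt a}\Big)
+b\,\psi\Big(\frac{\theta'}b\Big)
+a\int\big(e^{\theta K(z)/\sqrt a}-1\big)\big(e^{\theta'K(z/\rho)/b}-1\big)dz .
\end{equation}
We also allow infinite values. The second term is $\ka\theta^2/2$ if
$a=\infty$, the third is $0$ if $b=\infty$, and the fourth is $0$ if $a$ or
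$b$ is infinite. Define
$$J_{a,b}(u,y)=\sup_{\theta,\theta'}
\{\theta u+\theta'y-\Lambda_{a,b}(\theta,\theta')\}$$
and
\begin{equation}\label{Gamma}
\Gamma_{a,b}(\de)=\inf_{u\ne0,\ y\in\R}\ J_{a,b}(u,y)\,
\max\Big\{\frac{\ka\de^2y}{u^2},\ \frac{\de\sqrt\ka}{|u|}\Big\}.
\end{equation}
Since $\Lambda_{ta,tb}(\sqrt t\,\theta,t\theta')=t\Lambda_{a,b}(\theta,\theta')$,
we have
\begin{equation}\label{scaling}
J_{ta,tb}(\sqrt t\,u,y)=t\,J_{a,b}(u,y),\qquad t\in\,]0,\infty[.
\end{equation}

Let $I(y)=\sup_\theta\{\theta(y-1)-\psi(\theta)\}$. This is the large
deviations rate function of a kernel estimator (Louani (1998)). Poissonian
rates of this kind also govern the nonstandard laws of Deheuvels and Mason
(1992) and Varron (2012). The function $I$ is infinite on $]-\infty,0[$ and
smooth on $]0,\infty[$, with $I(1)=I'(1)=0$ and
$I''(1+\psi'(\theta))=1/\psi''(\theta)$. In particular $I''$ decreases to zero.
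For finite $a$ and $b$, (\ref{Lambda}) gives
\begin{equation}\label{Jcases}
\begin{array}{ll}
J_{\infty,\infty}(u,1)=u^2/(2\ka),&J_{a,\infty}(u,1)=aI(1+u/\sqrt a),\\[3pt]
J_{\infty,b}(u,y)=u^2/(2\ka)+bI(y),\qquad&J_{a,a}(\sqrt a(y-1),y)=aI(y),
\end{array}
\end{equation}
and these four functions are infinite at all other points.

Finally, set $\ka_3=\int K^3$ and $\ka(\rho)=\rho^{-d}\int K(z)K(z/\rho)dz$. We
call $\rho\in\,]0,\infty[$ \emph{exceptional} if $3\ka\,\ka(\rho)=\ka_3$.

\begin{prop}\label{prop}
Let $a,b\in\,]0,\infty]$.
\begin{itemize}
\item[(i)] We have $0<\Gamma_{a,b}(\de)\le\de^2/2=\Gamma_{\infty,\infty}(\de)$,
and $s\Gamma_{a,b}(\de)\le\Gamma_{a,b}(s\de)\le s^2\Gamma_{a,b}(\de)$ for
$s\ge1$. Thus $\Gamma_{a,b}$ is continuous and strictly increasing.
\item[(ii)] We have $\Gamma_{a,b}(\de)<\de^2/2$ if exactly one of $a,b$ is
finite, or if both are finite and $(b/a)^{1/d}$ is not exceptional.
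\item[(iii)] If $a\wedge b<\infty$ and $\int\sqrt K<\infty$, then
$\Gamma_{sa,sb}(\de)\to0$ as $s\to0$.
\end{itemize}
\end{prop}

\section{Assumptions and Main Results}

\subsection{Assumptions}

Fix $\al\in[0,1/2]$ and $L>0$, and set $r=2/(1-\al)\in[2,4]$. Let $\F$ be the
class of twice differentiable densities on $\R^d$ whose Hessian satisfies, in
operator norm,
$$\|D^2f(x)\|\le Lf(x)^\al\quad\mbox{for all }x\in\R^d .$$
For $\al=0$ this means that $D^2f$ is bounded, as in Mokkadem and Pelletier
(2006). For $\al=1/2$ and $L$ large, $\F$ contains the Gaussian and Student
densities. We shall use the following assumptions.
\begin{itemize}
\item[(A1)] $K$ is nonnegative and H\"older continuous on $\R^d$, $\int K=1$,
$\int zK(z)dz=0$, and $\int\|z\|^rK(z)dz<\infty$.
\item[(A2)] $f\in\F$.
\item[(A3)] $\beta_n^*=v_nh_n^{*2}\e_n^{\al-1/2}\to0$ and
$\beta_n=h_n^2\e_n^{\al-1}\to0$.
\item[(A4)] $\tau_n^*\to\tau^*\in\,]0,\infty]$ and
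$\tau_n\to\tau\in\,]0,\infty]$.
\item[(A5)] $[\log(h_n^*/h_n)]_+=o(w_n)$.
\end{itemize}
Under (A1), $K$ is bounded and tends to zero at infinity. Assumption (A3) makes
the two biases negligible; for $\al=0$ it consists of the second and third
conditions in (\ref{MP}). Under (A4) we write
$\Gamma=\Gamma_{\tau^*,\tau}(\de)$.

\subsection{The level at a given density}

\begin{theo}\label{th1}
Assume (A1)--(A3) and $w_n/\log(1/h_n^*)\to\infty$. Let $C\subset\R^d$ be a set
on which $f$ is not identically zero.
\begin{itemize}
\item[(i)] If (A4) holds, and either $\tau^*=\tau=\infty$ or $\inf_Cf>0$, then
$w_n^{-1}\log P_n(f,C)\to-\de^2/2$.
\item[(ii)] If (A4) holds and $f(C)$ contains an interval $]0,s[$, which is
always the case for $C=\R^d$, then $w_n^{-1}\log P_n(f,C)\to-\Gamma$.
\item[(iii)] If $\tau_n^*\wedge\tau_n\to0$ and $\int\sqrt K<\infty$, then
$w_n^{-1}\log P_n(f,\R^d)\to0$.
\end{itemize}
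In cases (i) and (ii) the band is asymptotically almost sure on $C$.
\end{theo}

At slower speeds, the number of places where the band may fail has to be taken
into account. For $A\subset\,]0,\infty[$, let $N_n(A)$ be the number of grid
cubes $h_n^*(j+[0,1[^d)$, $j\in\mathbb Z^d$, that contain a point $x\in C$ with
$f(x)/\e_n\in A$.

\begin{theo}\label{th2}
Assume (A1)--(A5) and $\log(1/h_n^*)=O(w_n)$. Suppose that there are
$H\in[0,\infty[$ and $H_0\in[-\infty,\infty[$ such that, for all
$0<s<t<\infty$,
$$w_n^{-1}\log N_n([s,\infty[)\to H,\qquad w_n^{-1}\log N_n([s,t])\to H_0,$$
and set $\Theta=\Theta(\de)=\min\{\de^2/2-H,\ \Gamma-H_0\}$. (If
$\tau^*=\tau=\infty$, the second limit is not required, and
$\Theta=\de^2/2-H$.) Then
$$\lim_{n\to\infty}w_n^{-1}\log P_n(f,C)=-\max\{\Theta,0\}.$$
If $\Theta<0$, then almost surely the band misses $f$ on $C$ for all large $n$.
If $\Theta>0$ and $(h_n^*)$, $(h_n)$, $(v_n)$, $(\e_n)$ are regularly varying,
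the band is asymptotically almost sure on $C$.
\end{theo}

By Proposition \ref{prop}, $\Theta(\de)$ increases strictly to infinity.
Applying Theorem \ref{th2} to rational values of $\de$ gives a strong law.

\begin{cor}\label{co}
Under the assumptions of Theorem \ref{th2}, with regularly varying sequences,
$$\lim_{n\to\infty}\ \sup_{x\in C}
\frac{v_n|f_n^*(x)-f(x)|}{\sqrt{\ka\,(f_n(x)\vee\e_n)}}
=\inf\{\de>0,\ \Theta(\de)>0\}\quad\mbox{almost surely.}$$
\end{cor}

\paragraph{Comments on Theorems \ref{th1} and \ref{th2}}
\begin{itemize}
\item[1)] Conditions (\ref{MP}) imply (A3) with $\al=0$, and
$\tau^*=\tau=\infty$. Part (i) of Theorem \ref{th1} therefore contains Theorems
3 and 4 of Mokkadem and Pelletier (2006). It removes their tail condition,
their covering number condition, and the condition $h_n^*/\e_n\to0$.
\item[2)] The last assertion of Theorem \ref{th2} holds even when
$\sum_nP_n(f,C)=\infty$, as happens for $w_n=\log n$ and $0<\Theta<1$.
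\item[3)] The other bands of Mokkadem and Pelletier (2006) are also covered. If
$\inf_Cf>0$, Theorem \ref{th1}(i) and Theorem \ref{th2} hold for the band
without truncation. In Theorem \ref{th1}(i)--(ii), the random threshold
$\e_n\sup_Cf_n$ gives the same level as the threshold $\e_n\sup_Cf$.
\end{itemize}

\subsection{The level over a class of densities}

The worst case over $\F$ requires no assumption on level sets and no lower
bound on the growth of $w_n$. Set $\overline P_n=\sup_{f\in\F}P_n(f,\R^d)$.

\begin{theo}\label{th3}
Under (A1) and (A3)--(A5),
$$\log\overline P_n=-\Big[\Gamma w_n-\log\frac1{\e_nh_n^{*d}}\Big]_++o(w_n).$$
\end{theo}

\begin{theo}\label{th4}
Assume (A1), and that no limit point of $(h_n/h_n^*)$ is exceptional. Then
$w_n^{-1}\log\overline P_n\to-\de^2/2$ if and only if
\begin{equation}\label{iff}
v_n^2\e_n\to\infty,\quad \frac{v_n^2\e_nh_n^d}{h_n^{*d}}\to\infty,\quad
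\frac{v_nh_n^{*2}}{\e_n^{1/2-\al}}\to0,\quad \frac{h_n^2}{\e_n^{1-\al}}\to0,
\quad\frac{w_n}{\log(1/h_n^*)}\to\infty .
\end{equation}
\end{theo}

\paragraph{Remark} The restriction on $h_n/h_n^*$ is used only for necessity.
For $h_n=h_n^*$ it reads $\ka_3/\ka^2\ne3$. This holds in every dimension for
the Gaussian kernel, where the ratio is $(4/3)^{d/2}$, and for the product
Epanechnikov kernel, where it is $(15/14)^d$. At an exceptional ratio, Theorems
\ref{th1}--\ref{th3} still give the level, but we do not decide whether
$\Gamma<\de^2/2$.

\section{Particular cases}

\subsection{Explicit forms of $\Gamma$}

If $h_n=h_n^*$ and $v_n^2\e_n\to\tau\in\,]0,\infty[$, then (\ref{Jcases}) gives
$$\Gamma=\inf_{y\ge0,\ y\ne1}I(y)\max\Big\{\frac{\ka\de^2y}{(y-1)^2},\
\frac{\de\sqrt{\ka\tau}}{|y-1|}\Big\}.$$
If $h_n/h_n^*\to\infty$ and $\tau^*<\infty$, then
$$\Gamma=\tau^*I\big(1+\de\sqrt{\ka/\tau^*}\big).$$
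Indeed, $J_{\tau^*,\infty}(u,1)/u^2$ is nonincreasing in $u$ because $I''$
decreases, and $J_{\tau^*,\infty}(u,1)/|u|$ is nondecreasing in $|u|$ on each
half-line by convexity. The infimum in (\ref{Gamma}) is thus reached at
$u=\de\sqrt\ka$.

\subsection{Bands with the width of Bickel and Rosenblatt}

Take $\al=1/2$, $h_n=h_n^*=n^{-\mu}$ with $1/(d+4)\le\mu<1/d$, and
$v_n=(nh_n^d/\log n)^{1/2}$, so that $w_n=\log n$. This case is excluded by
(\ref{MP}). Let $(\e_n)$ be regularly varying with index $-\vartheta$ and
satisfy (A4). Then (A3) holds.

If $C$ is a cube on which $\inf f>0$, then $\Theta=\de^2/2-\mu d$. This
vanishes at the constant of Bickel and Rosenblatt, and Corollary \ref{co}
reduces to the law of Stute (1984).

On $C=\R^d$ the exponent depends on how $f$ tends to zero. In the examples
below, $\{s\le f/\e_n\le t\}$ is a spherical shell much thicker than $h_n$, so
that $N_n([s,t])$ is of the order of its volume divided by $h_n^d$.
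\begin{itemize}
\item For the standard Gaussian density, $H=H_0=\mu d$ and
$\Theta=\Gamma-\mu d$.
\item For $f(x)\propto(1+\|x\|^2)^{-p/2}$ with $p>d$, we get
$H=H_0=d(\mu+\vartheta/p)$ and $\Theta=\Gamma-d(\mu+\vartheta/p)$. If
$\tau=\infty$, the limit in Corollary \ref{co} is $\sqrt{2d(\mu+\vartheta/p)}$.
\item For $f(x)\propto(1-\|x\|^2)_+^p$ with $p\ge4$, we get $H=\mu d$,
$H_0=\mu d-\vartheta/p$, and
$\Theta=\min\{\de^2/2,\ \Gamma+\vartheta/p\}-\mu d$.
\end{itemize}

\subsection{Thinner bands with level $\de^2/2$}

The half-width of (\ref{band}) is at least $\de\sqrt{\ka\e_n}/v_n$. Under
(\ref{MP}) this is much larger than $v_n^{-4/3}$, and under (\ref{iff}) it is
much larger than $v_n^{-2}$. The order $v_n^{-2}$ itself can be reached without
loss if the truncation is replaced by an additive term. The shape of the
resulting band is that of empirical Bernstein bounds (Audibert, Munos and
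Szepesv\'ari (2009), Portier (2026)). The point here is its exact level.

\begin{theo}\label{th5}
Assume (A1), (A2), $h_n=h_n^*$, $v_n^{1-\al}h_n\to0$, and
$w_n/\log(1/h_n)\to\infty$. The band on $\R^d$ with centre $f_n(x)$ and
half-width
$$\de\frac{\sqrt{\ka f_n(x)}}{v_n}+\frac{\de^2\|K\|_\infty}{v_n^2}$$
has logarithmic asymptotic level $\de^2/2$ with speed $w_n$.
\end{theo}

\section{Proofs}

Section \ref{Slem} states five lemmas, which are proved in the Appendix
together with Proposition \ref{prop}. Section \ref{Sglob} turns them into
bounds on $P_n(f,C)$, from which the theorems are deduced.

We write $k=\|K\|_\infty$. The letter $c$ denotes positive constants that do
not depend on $n$, $x$, $C$ or $f\in\F$, and the expression ``for large $n$''
is uniform in the same sense. The probability estimates remain valid along
subsequences.

\subsection{Notation and preliminary lemmas}\label{Slem}

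Where $f(x)>0$, set
$$Z_n(x)=\frac{v_n(f_n^*(x)-f(x))}{\sqrt{f(x)}},\qquad
Y_n(x)=\frac{f_n(x)}{f(x)},\qquad
W_n(x)=\Phi\Big(Z_n(x),Y_n(x),\frac{\e_n}{f(x)}\Big),$$
where $\Phi(z,y,q)=|z|-\de\sqrt{\ka(y\vee q)}$. The function $\Phi$ is
uniformly continuous on $\R^2\times[0,\infty[$, and $f(x)\notin\mathcal I_n(x)$
if and only if $W_n(x)>0$. Let $U_n(t)=\{x,\ f(x)\ge t\e_n\}$.

Random variables $V_n$, possibly depending on $f$ and on points of $\R^d$, are
called \emph{negligible} if, for all $\eta,M>0$, we have
$\P(|V_n|>\eta)\le e^{-Mw_n}$ for large $n$. A maximum of $e^{O(w_n)}$
variables from a negligible family is negligible.

\begin{lemma}\label{Lreg}
Assume (A1) and (A2). Then $f\le c$, $\|\nabla f\|\le c$, and $f$ tends to zero
at infinity. If $f(x)\le s$ and $0<g\le s^{1/r}$, then for all $z\in\R^d$,
$$|f(x+gz)-f(x)|\le c\,g\,s^{1-1/r}(1+\|z\|)^r,\qquad
\Big|\int K(z)f(x-gz)dz-f(x)\Big|\le c\,g^2s^\al .$$
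\end{lemma}

Let us record some consequences of (A1)--(A4). We have
$h_n^2\e_n^{-2/r}=\beta_n\to0$ and
$h_n^{*2}\e_n^{-2/r}=\beta_n^*/\sqrt{\tau_n^*}\to0$. Fix $t_0>0$ and apply Lemma
\ref{Lreg} with $s=f(x)$. Uniformly in $x\in U_n(t_0)$, we get $\E Z_n(x)\to0$
and
\begin{equation}\label{flat}
\int K(z)\Big|\frac{f(x-gz)}{f(x)}-1\Big|dz\to0\qquad\mbox{for }g=h_n^*
\mbox{ and }g=h_n .
\end{equation}
Likewise $f(x')/f(x)\to1$ uniformly for $\|x'-x\|\le\sqrt d\,h_n^*$. Hence
$f\ge t_0\e_n/2$ on every grid cube that meets $U_n(t_0)$, and
\begin{equation}\label{count}
N_n([t_0,\infty[)\le2/(t_0\e_nh_n^{*d}).
\end{equation}
Finally, for large $n$ we have $v_n\le h_n^{*-2}$ and $n=w_nv_n^2h_n^{*-d}$, so
that
\begin{equation}\label{poly}
\max\{v_n^2,\ \e_n^{-1},\ h_n^{-d},\ h_n^{*-d}\}\le cn,\qquad
\log n\le\log w_n+(d+4)\log(1/h_n^*).
\end{equation}
Thus, if $\log(1/h_n^*)$ is $O(w_n)$ or $o(w_n)$, so is $\log n$.

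\begin{lemma}\label{Lldp}
Assume (A1), and let $f\in\F$ and $x$ depend on $n$. Suppose that (\ref{flat})
holds, that $\E Z_n(x)\to\sigma\in\R$, and that
$$a_n=nh_n^{*d}f(x)/w_n\to a\in\,]0,\infty],\qquad
b_n=nh_n^df(x)/w_n\to b\in\,]0,\infty].$$
Then $(Z_n(x),Y_n(x))$ satisfies the large deviations principle (LDP) with
speed $w_n$ and good rate function $(z,y)\mapsto J_{a,b}(z-\sigma,y)$.
\end{lemma}

For $t\in\,]0,\infty]$, let $\gamma(t)$ and $\gamma^\circ(t)$ be the infima of
$J_{t\tau^*,t\tau}(z,y)$ over $\{\Phi(z,y,1/t)\ge0\}$ and over
$\{\Phi(z,y,1/t)>0\}$ respectively. For finite $t$, the inequality
$\Phi(\sqrt t\,u,y,1/t)\ge0$ means that $u\ne0$ and that $t$ is at least the
maximum in (\ref{Gamma}), and similarly with strict inequalities. By
(\ref{scaling}) and (\ref{Jcases}),
\begin{equation}\label{gam}
\inf_{t<\infty}\gamma(t)=\inf_{t<\infty}\gamma^\circ(t)=\Gamma,\qquad
\gamma(\infty)=\gamma^\circ(\infty)=\de^2/2 .
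\end{equation}

\begin{lemma}\label{Lpoint}
Assume (A1)--(A4), and let $\zeta,t_0>0$. There exist $\eta>0$, $t_1>t_0$ and
$0<t_2<t_3<\infty$ such that, for large $n$ and with $t=f(x)/\e_n$,
$$\begin{array}{ll}
\P(W_n(x)>-\eta)\le e^{-(\Gamma-\zeta)w_n}&\mbox{if }t\ge t_0,\\[2pt]
\P(W_n(x)>-\eta)\le e^{-(\de^2/2-\zeta)w_n}\quad&\mbox{if }t\ge t_1,\\[2pt]
\P(W_n(x)>\eta)\ge e^{-(\de^2/2+\zeta)w_n}&\mbox{if }t\ge t_1,\\[2pt]
\P(W_n(x)>\eta)\ge e^{-(\Gamma+\zeta)w_n}&\mbox{if }t\in[t_2,t_3].
\end{array}$$
\end{lemma}

The next lemma handles the unbounded region where $f$ is far below $\e_n$.

\begin{lemma}\label{Llow}
Assume (A1)--(A4) and $\log n=O(w_n)$. For every $M>0$ there is $t_0>0$ such
that $P_n(f,\R^d\setminus U_n(t_0))\le e^{-Mw_n}$ for large $n$. Moreover
$\|f_n-f\|_\infty$ is negligible.
\end{lemma}

\begin{lemma}\label{Lneg}
Assume (A1)--(A4), and let $t_0>0$. In (i) and (ii), assume also that
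$\log n=O(w_n)$.
\begin{itemize}
\item[(i)] For cubes $Q$ of side at most $(h_n\wedge h_n^*)/w_n$, the
oscillation of $W_n$ on $Q\cap U_n(t_0)$ is negligible.
\item[(ii)] If $(h_n^*)$, $(h_n)$, $(v_n)$, $(\e_n)$ are regularly varying,
$n'\le n$ and $n'/n\to1$, then $\sup_{U_n(t_0)}|W_n-W_{n'}|$ is negligible.
\item[(iii)] There are random variables $\widetilde W_n(x)$, $x\in U_n(t_0)$,
such that $W_n(x)-\widetilde W_n(x)$ is negligible, and whose values at points
with mutual distances larger than $2w_nh_n^*$ are independent.
\end{itemize}
\end{lemma}

\subsection{Bounds on the non-coverage probability}\label{Sglob}

Assume (A1)--(A4), fix $\zeta,t_0>0$, and take $\eta,t_1,t_2,t_3$ from Lemma
\ref{Lpoint}.

\paragraph{Upper bound} Suppose that (A5) holds and $\log n=O(w_n)$. By (A5),
each grid cube can be split into $e^{o(w_n)}$ cubes $Q$ of side at most
$(h_n\wedge h_n^*)/w_n$. In each $Q$ that meets $C\cap U_n(t_0)$, choose a point
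$x_Q$ of this set. At most $e^{o(w_n)}N_n(A)$ of these points satisfy
$f(x_Q)/\e_n\in A$. If $W_n>-\eta/2$ somewhere on $Q\cap U_n(t_0)$, then either
$W_n(x_Q)>-\eta$ or the oscillation of $W_n$ there exceeds $\eta/2$. Lemmas
\ref{Lpoint} and \ref{Lneg}(i) give, for large $n$,
\begin{equation}\label{up}
\P\Big(\sup_{C\cap U_n(t_0)}W_n>-\frac\eta2\Big)\le
N_n([t_0,t_1])e^{-(\Gamma-2\zeta)w_n}
+N_n([t_1,\infty[)e^{-(\de^2/2-2\zeta)w_n}.
\end{equation}

\paragraph{Lower bound} Here neither (A5) nor $\log n=O(w_n)$ is needed. Let
$(A,\gamma)$ be either $([t_2,t_3],\Gamma)$ or $([t_1,\infty[,\de^2/2)$, and
suppose that $N_n(A)\ge1$. A greedy selection gives at least $N_n(A)/(cw_n^d)$
points of $C$ with $f(x)/\e_n\in A$ and mutual distances larger than
$2w_nh_n^*$. If there are more than $\lceil2e^{(\gamma+\zeta+1)w_n}\rceil$ of
them, keep only that many.

Apply Lemma \ref{Lneg}(iii) on $U_n(\inf A)$. At each selected point,
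$\P(\widetilde W_n(x)>\eta/2)\ge\frac12e^{-(\gamma+\zeta)w_n}$ by Lemma
\ref{Lpoint}. If the band covers $f$ on $C$, then either
$\widetilde W_n\le\eta/2$ at all these points, or $|W_n-\widetilde W_n|>\eta/2$
at one of them. By independence, for every $M$ and large $n$,
\begin{equation}\label{cover}
1-P_n(f,C)\le\exp\big(-\min\{N_n(A)e^{-(\gamma+2\zeta)w_n},\ e^{w_n}\}\big)
+e^{-Mw_n}.
\end{equation}
Taking $M>\gamma+2\zeta$ and using $1-e^{-s}\ge(s\wedge1)/2$, we obtain
\begin{equation}\label{low}
P_n(f,C)\ge\tfrac14\min\{1,\ N_n(A)e^{-(\gamma+2\zeta)w_n}\}.
\end{equation}
Both inequalities are trivial if $N_n(A)=0$.

\subsection{Proof of Theorems \ref{th1} and \ref{th2}}

\subsubsection{Proof of Theorem \ref{th2}}

By (\ref{poly}), $\log n=O(w_n)$. Choose $M>\max\{\Theta,0\}$ and take $t_0$
from Lemma \ref{Llow}. That lemma and (\ref{up}), with $\zeta\to0$, give
$\limsup w_n^{-1}\log P_n(f,C)\le-\Theta$. This upper limit is also at most
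zero. The matching lower bound is (\ref{low}), applied to both choices of
$(A,\gamma)$. If $\tau^*=\tau=\infty$, then $\Gamma=\de^2/2$. In that case we
bound $N_n([t_0,t_1])$ by $N_n([t_0,\infty[)$ and use (\ref{low}) only with
$A=[t_1,\infty[$.

If $\Theta<0$, then (\ref{cover}), with $\zeta$ small and $M$ large, shows that
$\sum_n(1-P_n(f,C))<\infty$. The Borel--Cantelli lemma gives the second
assertion.

Now let $\Theta>0$. Choose $M$ with $\sum e^{-Mw_n}<\infty$, and then $t_0$
such that Lemma \ref{Llow} holds with $2t_0$. Take $\zeta=\Theta/8$ and the
corresponding $\eta$. Set $n_j=\lfloor e^{\sqrt j}\rfloor$, and let $n'$ be the
largest $n_j\le n$, so that $n'/n\to1$. For large $j$, the right-hand side of
(\ref{up}) at $n_j$ is at most $e^{-\Theta w_{n_j}/2}\le e^{-c\sqrt j}$, which
is summable in $j$. Together with Lemmas \ref{Lneg}(ii) and \ref{Llow}, this
shows that almost surely, for all large $n$:
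\begin{itemize}
\item $W_{n'}\le-\eta/2$ on $C\cap U_{n'}(t_0)$;
\item $|W_n-W_{n'}|\le\eta/2$ on $U_n(2t_0)$;
\item the $n$-th band covers $f$ outside $U_n(2t_0)$.
\end{itemize}
Since $U_n(2t_0)\subset U_{n'}(t_0)$ for large $n$, the band then covers $f$ on
$C$. $\Box$

\subsubsection{Proof of Theorem \ref{th1}}

Assume (A4). By (\ref{poly}), $\log n=o(w_n)$ and (A5) holds. By (\ref{count}),
$1\le N_n([s,\infty[)\le n^c$ for large $n$, so that $H=0$. If $\inf_Cf>0$, then
$H_0=-\infty$, and in case (ii), $H_0=0$. Parts (i) and (ii) follow from
Theorem \ref{th2}, since $\Gamma\le\de^2/2$. As $\Gamma>0$, the probabilities
$P_n(f,C)$ are summable, which gives the almost sure statement.

For (iii), we may work along a subsequence on which $h_n/h_n^*$ converges in
$[0,\infty]$. Fix $s>0$ and replace $\e_n$ by
$$\e_n'=\frac{s\,\e_n}{\tau_n^*\wedge\tau_n}
=s\max\Big\{\frac1{v_n^2},\frac{w_n}{nh_n^d}\Big\}\to0 .$$
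Eventually $\e_n'\ge\e_n$, so the band is widened and (A3) is preserved. Now
(A4) holds with limits $(sa,sb)$, where $a\wedge b=1$ and $(a,b)$ does not
depend on $s$. By (ii), the original band satisfies
$\liminf w_n^{-1}\log P_n(f,\R^d)\ge-\Gamma_{sa,sb}(\de)$. We let $s\to0$ and
apply Proposition \ref{prop}(iii). $\Box$

\medskip
Comment 3) follows from the negligibility of $\|f_n-f\|_\infty$. When this norm
is small and $\inf_Cf>0$, the truncation is inactive on $C$ for large $n$. When
it is small enough, the band with threshold $\e_n\sup_Cf_n$ lies between the
bands with threshold $\e_n\sup_Cf$ and constants $(1\pm\zeta)\de$. It remains
to use the continuity of the level in $\de$.

\subsection{Proof of Theorems \ref{th3} and \ref{th4}}

Let $\varphi$ be smooth and compactly supported, with $0\le\varphi\le1$,
$\varphi=1$ near $0$, and $\int\varphi^4=1$. Consider the densities
$\pi_s(x)=s\varphi^4(s^{1/d}x)$. Since $\|D^2\varphi^4\|\le c\varphi^2$, we have
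$\|D^2\pi_s\|\le cs^{1+2/d-\al}\pi_s^\al$, so that $\pi_s\in\F$ for small $s$.
Moreover $\pi_s=s$ on a ball centred at $0$ of volume $c/s$, and
\begin{equation}\label{plateau}
|\pi_s(x)-s|\le cs^{1+2/d}\|x\|^2 .
\end{equation}

\subsubsection{Proof of Theorem \ref{th3}}

We may assume that $w_n^{-1}\log(1/(\e_nh_n^{*d}))\to\ell\in[0,\infty]$. For
$f=\pi_{t_2\e_n}$ we have $N_n([t_2,t_3])\ge c/(\e_nh_n^{*d})$. Hence
(\ref{low}), with $\zeta\to0$, gives
\begin{equation}\label{lowunif}
\liminf w_n^{-1}\log\overline P_n\ge-[\Gamma-\ell]_+ .
\end{equation}
This does not use (A5). The reverse bound is trivial if $\ell\ge\Gamma$. If
$\ell<\Gamma$, then $\log n=O(w_n)$, and the reverse bound follows from Lemma
\ref{Llow}, (\ref{up}) and (\ref{count}), which are uniform over $\F$, and from
$\Gamma\le\de^2/2$. $\Box$

\subsubsection{Proof of Theorem \ref{th4}}

If (\ref{iff}) holds, then so do (A3) and (A4), with $\Gamma=\de^2/2$. By
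(\ref{poly}), (A5) holds and $\log(1/(\e_nh_n^{*d}))=o(w_n)$. Theorem \ref{th3}
gives the sufficiency.

Suppose now that (\ref{iff}) fails. Pass to a subsequence on which the five
quantities converge in $[0,\infty]$, at least one of them to a wrong limit. If
$\tau_n^*\wedge\tau_n\to0$, replace $\e_n$ by $\e_n/(\tau_n^*\wedge\tau_n)$ and
extract again. This widens the band, and (\ref{iff}) still fails. We may thus
assume (A4). It suffices to prove that
$\limsup w_n^{-1}\log\overline P_n>-\de^2/2$.

Since $K$ is not constant, there is a smooth function $\chi$ with compact
support in $\R^d\setminus\{0\}$ such that $\int\chi=0$ and
$\int K(z)\chi(-z)dz=1$. For small $s$ and $g$, we have $\pi_s=s$ on the
support of $\chi(\cdot/g)$. Hence, for a constant $c_0>0$,
\begin{equation}\label{member}
\pi_s+\omega\chi(\cdot/g)\in\F\qquad\mbox{whenever }
|\omega|\le c_0\min\{s,\ g^2s^\al\}.
\end{equation}
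We distinguish four cases.

\paragraph{Case 1: $\tau^*=\infty$ and $\lim\beta_n^*>0$.}
Fix a small $\sigma\in\,]0,\de\sqrt\ka[$ and take
$f=\pi_{\e_n}+\omega_n\chi(\cdot/h_n^*)$, with $\omega_n$ chosen so that
$\E Z_n(0)=\sigma$. By (\ref{plateau}),
$$\omega_n=\sigma\frac{\sqrt{\e_n}}{v_n}+O(h_n^{*2}\e_n^{1+2/d}),\qquad
\mbox{where}\quad\frac{\sqrt{\e_n}}{v_n}=\frac{\e_n}{\sqrt{\tau_n^*}}
=\frac{h_n^{*2}\e_n^\al}{\beta_n^*}.$$
Thus $\omega_n=o(\e_n)$, condition (\ref{flat}) holds at $0$, and $f\in\F$ by
(\ref{member}) if $\sigma$ is small enough. For $z>\de\sqrt\ka$, the point
$(z,1)$ lies in the open set $\{\Phi(\cdot,\cdot,1)>0\}$. Lemma \ref{Lldp} and
(\ref{Jcases}) give
$$\liminf w_n^{-1}\log\P(W_n(0)>0)\ge-\frac{(\de\sqrt\ka-\sigma)^2}{2\ka}
>-\frac{\de^2}2 .$$

\paragraph{Case 2: Case 1 does not hold, and $\tau^*\wedge\tau<\infty$.}
By Proposition \ref{prop}(ii) and (\ref{gam}), there is a finite $t$ with
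$\gamma^\circ(t)<\de^2/2$. Take $f=\pi_{t\e_n}$. By (\ref{plateau}), condition
(\ref{flat}) holds at $0$, and
$$|\E Z_n(0)|\le ch_n^{*2}\sqrt{\tau_n^*}\le c\beta_n^* .$$
Since $\tau^*<\infty$ or $\beta_n^*\to0$, we get $\E Z_n(0)\to0$. Lemma
\ref{Lldp} gives $\liminf w_n^{-1}\log\P(W_n(0)>0)\ge-\gamma^\circ(t)$.

\paragraph{Case 3: $\tau^*=\tau=\infty$, $\beta_n^*\to0$ and $\lim\beta_n>0$.}
Take $f=\pi_{2\e_n}-2\sigma\e_n\chi(\cdot/h_n)$ with $\sigma\in\,]0,1/2[$ small.
Since $\e_n=h_n^2\e_n^\al/\beta_n$, we have $f\in\F$. Here
$\E Y_n(0)\to1-\sigma$. The summands of $w_nY_n(0)$ are nonnegative and bounded
by $k/(2\tau_n)\to0$, so $Y_n(0)-\E Y_n(0)$ is negligible by (\ref{crit}) below.
Lemmas \ref{Lreg} and \ref{Lldp}, applied with both bandwidths equal to
$h_n^*$, show that $Z_n(0)$ satisfies the LDP with rate $z^2/(2\ka)$. As
$\e_n/f(0)=1/2<1-\sigma$, we obtain
$$\liminf w_n^{-1}\log\P(W_n(0)>0)\ge-(1-\sigma)\de^2/2 .$$

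\paragraph{Case 4: only the last condition of (\ref{iff}) fails.}
Then (\ref{lowunif}) applies along a further subsequence, with $\ell>0$. $\Box$

\subsection{Proof of Theorem \ref{th5}}

Set $\e_n=\de^2k^2/(\ka v_n^2)$. Then (A3)--(A5) hold, with
$\tau^*=\tau=\de^2k^2/\ka$. The new band corresponds to
$\Phi(z,y,q)=|z|-\de\sqrt\ka(\sqrt{y_+}+\sqrt q)$. It contains the band
(\ref{band}), so Lemma \ref{Llow} applies to it. Lemma \ref{Lneg} uses only the
uniform continuity of $\Phi$, and we still have
$\gamma(\infty)=\gamma^\circ(\infty)=\de^2/2$.

It is therefore enough to prove that $\gamma(t)\ge\de^2/2$ for finite $t$.
Indeed, the first three inequalities of Lemma \ref{Lpoint} then hold with
$\de^2/2$ in place of $\Gamma$, by the same proof. The theorem follows from
(\ref{up}), (\ref{count}), and (\ref{low}) with $A=[t_1,\infty[$.

We have $\psi''(\theta)-\ka=\int K^2(e^{\theta K}-1)\le k[\psi'(\theta)]_+$.
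Hence $I''(y)\ge1/(\ka+k(y-1)_+)$, and
$$I(y)\ge\frac{(y-1)^2}{2(\ka+k(y-1)_+)} .$$
Let $a=t\tau$. By (\ref{Jcases}), we need only consider $y\ge0$ and
$z=\sqrt a(y-1)$. With $\Delta=a|y-1|$, the inequality $\Phi(z,y,1/t)\ge0$ reads
$\Delta\ge\de\sqrt{\ka ay}+\de^2k$. Since $k\ge\ka$, it implies
$$\Delta^2\ge\de^2(\ka ay+k\Delta)\ge\de^2a\,(\ka+k(y-1)_+).$$
Thus $aI(y)\ge\de^2/2$. $\Box$

\section{Appendix}

\subsection{Proof of Proposition \ref{prop}}

Write $\Lambda=\Lambda_{a,b}$ and $J=J_{a,b}$. The inequalities in $s$ and the
value of $\Gamma_{\infty,\infty}$ are immediate from (\ref{Gamma}) and
(\ref{Jcases}). Since $\Lambda(\theta,0)=O(\theta^2)$ near $0$, we have
$J(u,y)\ge c\min\{u^2,|u|\}$. Since $\Lambda(0,\theta')=\theta'+O(\theta'^2)$,
we have $J(u,y)\ge c$ for $y\le1/2$. Use the first term of the maximum in
(\ref{Gamma}) when $|u|<1$ and $y>1/2$, and the second term otherwise. This
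gives $\Gamma_{a,b}(\de)>0$.

Next take $(u,y)=\nabla\Lambda(\theta,0)$, so that
$J(u,y)=\theta u-\Lambda(\theta,0)$. As $\theta\to0$,
$$u=\ka\theta+\frac{\ka_3\theta^2}{2\sqrt a}+O(\theta^3),\quad
y=1+\frac{\ka(\rho)\theta}{\sqrt a}+O(\theta^2),\quad
J(u,y)=\frac{\ka\theta^2}2+\frac{\ka_3\theta^3}{3\sqrt a}+O(\theta^4).$$
Here the terms containing $1/\sqrt a$ vanish if $a=\infty$, and $\ka(\rho)$ is
replaced by $0$ if $b=\infty$. The expression minimized in (\ref{Gamma}) then
equals
$$\frac{\de^2}2\Big[1+\Big(\ka(\rho)-\frac{\ka_3}{3\ka}\Big)\frac\theta{\sqrt a}
+O(\theta^2)\Big].$$
This completes the proof of (i). As $\theta$ may have either sign, it also
proves (ii) for $a<\infty$. If $a=\infty>b$, take $u=\de\sqrt\ka\,y$ with
$0<y<1$. The expression in (\ref{Gamma}) is $\de^2y/2+bI(y)/y$, which is less
than $\de^2/2$ for $y$ close to $1$.

For (iii), (\ref{scaling}) gives
$$\Gamma_{sa,sb}(\de)=\inf_{u\ne0,\ y}J(u,y)
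\max\{\ka\de^2y/u^2,\ \de\sqrt{\ka s}/|u|\}.$$
It therefore suffices to make $yJ(u,y)/u^2$ arbitrarily small with $y>0$. If
$b=\infty$, take $y=1$ and $u\to\infty$, and recall that $I''$ tends to zero. If
$a=\infty$, let $u\to\infty$ and then $y\to0$. If both are finite, set
$G(z)=K(z)/\sqrt a+K(z/\rho)/b$ and $(u,y)=\nabla\Lambda(-\theta,-\theta)$. Then
$$u=\sqrt a\Big(\int Ke^{-\theta G}-1\Big),\qquad
0<y\le a\int Ge^{-\theta G},\qquad J(u,y)\le a\int(1-e^{-\theta G}).$$
Let $\theta\to\infty$. Since $\sqrt G$ is integrable, dominated convergence
gives $u\to-\sqrt a$, $y=o(\theta^{-1/2})$ and $J(u,y)=o(\theta^{1/2})$. $\Box$

\subsection{Proof of Lemmas \ref{Lreg}, \ref{Lldp} and \ref{Lpoint}}

\paragraph{Proof of Lemma \ref{Lreg}}
Let $u$ be the restriction of $f$ to a line with unit speed, and suppose that
$u'(0)<0$. Let $T\le\infty$ be the first positive zero of $u'$. On $[0,T[$, the
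function $u'^2/2-Lu^{1+\al}/(1+\al)$ has derivative $u'(u''-Lu^\al)\ge0$. Since
$u\ge0$, we have $\liminf_{t\uparrow T}|u'(t)|=0$. The function is therefore
nonpositive at $0$, which proves that
$$\|\nabla f\|\le\sqrt{2L}\,f^{1-1/r}.$$
Hence $(f+\eta)^{1/r}$ is $c$-Lipschitz for each $\eta>0$, and so is $f^{1/r}$.
As $\int f=1$, the first assertions follow. On the segment $[x,x+gz]$ we have
$f\le cs(1+\|z\|)^r$. Since $r\al=r-2$, on this segment
$$\|\nabla f\|\le cs^{1-1/r}(1+\|z\|)^{r-1},\qquad
\|D^2f\|\le cs^\al(1+\|z\|)^{r-2}.$$
Taylor's formula and (A1) give the two inequalities. $\Box$

\paragraph{Proof of Lemma \ref{Lldp}}
We use the G\"artner--Ellis theorem in the following form (Dembo and Zeitouni
(1998), Theorem 2.3.6). If $w_n^{-1}\log\E e^{w_n\langle\theta,V_n\rangle}$
converges on $\R^m$ to a finite differentiable function, then $(V_n)$ satisfies
the LDP with speed $w_n$, and its good rate function is the Legendre transform
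of the limit.

We have $w_nZ_n(x)=\sum_i\xi_i^*-w_n\sqrt{a_n}$ and $w_nY_n(x)=\sum_i\xi_i$,
where
$$\xi_i^*=\frac1{\sqrt{a_n}}K\Big(\frac{x-X_i}{h_n^*}\Big),\qquad
\xi_i=\frac1{b_n}K\Big(\frac{x-X_i}{h_n}\Big).$$
These variables are uniformly bounded. By (\ref{flat}), and since
$w_na_n/n=h_n^{*d}f(x)\to0$ and $w_n/n\to0$,
\begin{equation}\label{mom}
n\E\xi_1^*\sim w_n\sqrt{a_n},\qquad n\E\xi_1\sim w_n,\qquad
n(\E\xi_1^*)^2+n(\E\xi_1)^2=o(w_n).
\end{equation}
Let $\Psi(s)=e^s-1-s$. From $\log(1+s)=s+O(s^2)$ and (\ref{mom}), the quantity
$w_n^{-1}\log\E e^{w_n(\theta Z_n+\theta'Y_n)}$ equals
$$\theta\sigma+\theta'+\frac n{w_n}\E\Big[\Psi(\theta\xi_1^*)
+\Psi(\theta'\xi_1)+(e^{\theta\xi_1^*}-1)(e^{\theta'\xi_1}-1)\Big]+o(1).$$
The first two terms in the bracket contribute
$$\int a_n\Psi\Big(\frac{\theta K(z)}{\sqrt{a_n}}\Big)
\frac{f(x-h_n^*z)}{f(x)}dz
+\int b_n\Psi\Big(\frac{\theta'K(z)}{b_n}\Big)\frac{f(x-h_nz)}{f(x)}dz .$$
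The factors in front of the ratios are at most $cK(z)$. By (\ref{flat}) and
dominated convergence, these integrals tend to the second and third terms of
(\ref{Lambda}).

By (\ref{mom}), the contribution of the product is both $O(a_n^{-1/2})$ and
$O(\sqrt{a_n}/b_n)$. It thus tends to zero if $a$ or $b$ is infinite. Otherwise
$h_n/h_n^*\to\rho$, and this contribution is
$$a_n\int\big(e^{\theta K(z)/\sqrt{a_n}}-1\big)
\big(e^{\theta'K(zh_n^*/h_n)/b_n}-1\big)\frac{f(x-h_n^*z)}{f(x)}dz,$$
which tends to the last term of (\ref{Lambda}) by the same argument. The limit
$\theta\sigma+\Lambda_{a,b}(\theta,\theta')$ is finite and differentiable on
$\R^2$. $\Box$

\paragraph{Proof of Lemma \ref{Lpoint}}
Consider, along a subsequence, densities and points with
$f(x)/\e_n\to t\in\,]0,\infty]$, and real numbers $\eta_n\to0$. Lemma \ref{Lldp}
applies with $\sigma=0$ and $(a,b)=(t\tau^*,t\tau)$. By uniform continuity,
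$W_n(x)-\eta_n$ differs from $\Phi(Z_n(x),Y_n(x),1/t)$ by at most a
deterministic $o(1)$. The rate function being good, all limit points of
\begin{equation}\label{limpts}
-w_n^{-1}\log\P(W_n(x)>\eta_n)
\end{equation}
lie in $[\gamma(t),\gamma^\circ(t)]$.

By (\ref{gam}), there is a finite $t_2$ with $\gamma^\circ(t_2)<\Gamma+\zeta$.
Suppose that the lemma fails for each of the choices $\eta=1/j$, $t_1=t_0+j$,
$t_3=t_2+1/j$. We then obtain indices $n_j\to\infty$, densities and points which,
after extraction, all violate the same inequality, and for which
$f(x)/\e_{n_j}$ converges in $]0,\infty]$. The limit is $\infty$ for the second
and third inequalities, and $t_2$ for the fourth. In every case the bounds on
(\ref{limpts}) contradict (\ref{gam}), the choice of $t_2$, or
$\Gamma\le\de^2/2$. $\Box$

\subsection{Proof of Lemma \ref{Llow}}

For $g>0$, set $S(x)=\sum_iK((x-X_i)/g)$ and $m(x)=\E S(x)$. Let $\theta,u>0$
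and $\phi=k\theta e^{k\theta}$. Since $K^2\le kK$, we have
$\log\E e^{\pm\theta(S(x)-m(x))}\le\theta\phi\,m(x)$, and so
\begin{equation}\label{chern}
\P\big(|S(x)-m(x)|>\phi\,m(x)+u/\theta\big)\le2e^{-u}.
\end{equation}
Let $\nu$ and $L_K$ be the H\"older exponent and constant of $K$. We claim that,
outside an event of probability at most $cn^{2+d/\nu}e^{-u}$,
\begin{equation}\label{unif}
|S(x)-m(x)|\le\phi\,(m(x)+1)+u/\theta+k+1\qquad\mbox{for all }x\in\R^d .
\end{equation}

Set $s_n=(2L_Kn)^{-1/\nu}$. Moving $x$ by at most $gs_n$ changes $S$ and $m$ by
at most $1/2$ each. Let $G$ be a probability density with the same H\"older
bound as $K$, and let $\mathcal N(G)$ be a maximal $s_n$-separated subset of
$\{G\ge1/n\}$. The open balls of radius $s_n/2$ around its points are disjoint,
and $G\ge1/(2n)$ on them. Hence $\mathcal N(G)$ has at most $cn^{1+d/\nu}$
points. This applies to $K$ and to $G_0(z)=m(gz)/n$.

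Suppose that (\ref{unif}) fails at $x$. Then $m(x)\ge1$ or $S(x)\ge1$. In the
first case, the event in (\ref{chern}) occurs at a point of the deterministic
set $g\,\mathcal N(G_0)$. In the second case we localize around an observation,
as in Gin\'e, Koltchinskii and Zinn (2004). There is an index $i$ with
$K((x-X_i)/g)\ge1/n$. Hence, for some $z\in\mathcal N(K)$, the point
$x'=X_i+gz$ satisfies
$$|S(x')-m(x')|>\phi\,m(x')+u/\theta+k .$$
Keep $x'$ fixed and replace $X_i$ in the sum $S$ by an independent copy. This
changes $S(x')$ by at most $k$, and (\ref{chern}) applies to the new sum
conditionally on $X_i$. A union bound over $i$ and $z$ proves the claim.

Take $u=M'w_n$, with $M'$ so large that $cn^{2+d/\nu}e^{-u}\le e^{-Mw_n}$ for
large $n$. Take $g=h_n^*$ and $\theta=A\lambda_n$, where $A>0$ and
$\lambda_n=(\tau_n^*)^{-1/2}$ is bounded. Let $t_0\le1$ and $f(x)<t_0\e_n$. Lemma
\ref{Lreg} with $s=\e_n$ gives
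$$|\E f_n^*(x)-f(x)|\le c\beta_n^*\sqrt{\e_n}/v_n=o(\e_n).$$
In particular $m(x)\le2t_0w_n/\lambda_n^2$ for large $n$. Thus (\ref{unif})
implies, for all such $x$,
$$\frac{v_n|f_n^*(x)-f(x)|}{\sqrt{\e_n}}
\le\frac{\lambda_n|S(x)-m(x)|}{w_n}+o(1)
\le2t_0kAe^{kA\lambda_n}+\frac{M'}A+o(1).$$
Choose $A$ large and then $t_0$ small. The right-hand side is then less than
$\de\sqrt\ka$ for large $n$, so that $f(x)\in\mathcal I_n(x)$.

For the last assertion, take $g=h_n$ and $\theta$ fixed. Since $w_n=o(nh_n^d)$,
(\ref{unif}) gives $\|f_n-\E f_n\|_\infty\le c\phi+o(1)$, where $\phi$ is
arbitrarily small. Finally $\|\E f_n-f\|_\infty\le ch_n^2$ by Lemma \ref{Lreg}.
$\Box$

\subsection{Proof of Lemma \ref{Lneg}}

For independent, uniformly bounded variables $V_1,\ldots,V_n$,
\begin{equation}\label{crit}
\sum_i\E V_i^2=o(w_n)\quad\Longrightarrow\quad
\frac1{w_n}\sum_i(V_i-\E V_i)\ \mbox{ is negligible.}
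\end{equation}
Indeed, the log-Laplace transform of the centred sum is $o(w_n)$ at each fixed
argument, and Chebyshev's inequality applies.

Since $\Phi$ is uniformly continuous, we may treat $Z_n$ and $Y_n$ separately.
Their means tend to $0$ and $1$ uniformly on $U_n(t_0)$, and in (i) and (ii) the
argument $\e_n/f(x)$ changes by $o(1)$. Below, $\xi_i$ denotes either of the two
summands in the proof of Lemma \ref{Lldp}, and $\lambda$ denotes $a_n^{-1/2}$ or
$b_n^{-1}$ accordingly. By (\ref{mom}), uniformly on $U_n(t_0)$,
$$\lambda=O(1),\qquad0\le\xi_i\le k\lambda,\qquad n\E\xi_1=O(w_n/\lambda).$$

\paragraph{Proof of (i) and (ii)}
For $x,x'\in Q\cap U_n(t_0)$, set $V_i=\xi_i(x)-\xi_i(x')$. Since
$f(x')/f(x)\to1$ and $K$ is uniformly continuous, $|V_i|=o(\lambda)$ uniformly.
Also $n\E|V_1|=O(w_n/\lambda)$. By (\ref{crit}), $W_n(x)-W_n(x')$ is negligible.

For (ii), let $\xi_{i,n}$ be the summand at sample size $n$, and set
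$$V_i=\xi_{i,n}(x)-\mathbf 1_{\{i\le n'\}}\frac{w_n}{w_{n'}}\,\xi_{i,n'}(x).$$
By regular variation, the values of each parameter at $n$ and $n'$ are
asymptotically equivalent. Moreover $\sup_z|K(sz)-K(z)|\to0$ as $s\to1$. Hence
$|V_i|=o(\lambda)$ for $i\le n'$, and $\sum_{i\le n'}\E V_i^2=o(w_n)$ as above.
The remaining terms contribute $O((1-n'/n)w_n)=o(w_n)$. Thus $W_n(x)-W_{n'}(x)$
is negligible.

It remains to pass to suprema. By (\ref{poly}), (A1) and Lemma \ref{Lreg}, the
functions $Z_n$, $Y_n$ and $\e_n/f$ vary by at most $1/n$ between two points of
$U_n(t_0)$ at distance at most $n^{-c}$, for a large enough $c$ and whatever the
sample. The same holds for their analogues at $n'$. By (\ref{count}) with
$C=\R^d$, every subset of $U_n(t_0)$ has an $n^{-c}$-net with
$n^{O(1)}=e^{O(w_n)}$ points. A union bound over the net proves (i) and (ii).

\paragraph{Proof of (iii)}
We use the classical device of Poissonization. Let $N$ be a Poisson variable
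with mean $n$, independent of $(X_i)$. Write $\xi_i=\xi_i'+\xi_i''$, where
$\xi_i'=\xi_i\mathbf 1_{\{\|X_i-x\|\le w_nh_n^*\}}$. Define $\widetilde W_n(x)$
by replacing, in both $Z_n(x)$ and $Y_n(x)$,
$$\sum_{i\le n}\xi_i\qquad\mbox{by}\qquad\sum_{i\le N}\xi_i'+n\E\xi_1'' .$$
Then $\widetilde W_n(x)$ depends only on the restriction of the Poisson process
$\{X_1,\ldots,X_N\}$ to the ball of centre $x$ and radius $w_nh_n^*$. This gives
the independence.

For $Z_n$ and $Y_n$ respectively, $n\E(\xi_1'')^2$ is at most
$$kw_n\int_{\|z\|>w_n}K(z)\frac{f(x-h_n^*z)}{f(x)}dz\qquad\mbox{and}\qquad
\frac{kw_n}{b_n}\int_{\|z\|>w_nh_n^*/h_n}K(z)\frac{f(x-h_nz)}{f(x)}dz .$$
Both are $o(w_n)$ by (\ref{flat}). For the second one, note that $b_n\to\infty$
if $\tau=\infty$, while $(h_n/h_n^*)^d=\tau_n/\tau_n^*$ is bounded if
$\tau<\infty$. By (\ref{crit}), $w_n^{-1}\sum_{i\le n}(\xi_i''-\E\xi_i'')$ is
negligible.

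Finally, fix $\theta>0$ and set $s=\E(e^{\theta\xi_1'}-1)=O(\E\xi_1)$. By
(\ref{mom}), $ns^2=o(w_n)$, and in particular $s\to0$. Hence
$$\E\exp\Big(\theta\Big|\sum_{i\le N}\xi_i'-\sum_{i\le n}\xi_i'\Big|\Big)
=\E(1+s)^{|N-n|}\le\E e^{s|N-n|}\le2e^{ns^2}=e^{o(w_n)}.$$
As $\theta$ is arbitrary, the difference of the two sums, divided by $w_n$, is
negligible. $\Box$

\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Audibert, J.-Y., Munos, R. and Szepesv\'ari, C. (2009).
Exploration--exploitation tradeoff using variance estimates in multi-armed
bandits. \emph{Theoret. Comput. Sci.} 410, 1876--1902.
\item Bickel, P.J. and Rosenblatt, M. (1973). On some global measures of the
deviations of density function estimates. \emph{Ann. Statist.} 1, 1071--1095.
\item Chernozhukov, V., Chetverikov, D. and Kato, K. (2014). Anti-concentration
and honest, adaptive confidence bands. \emph{Ann. Statist.} 42, 1787--1818.
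\item Deheuvels, P. and Mason, D.M. (1992). Functional laws of the iterated
logarithm for the increments of empirical and quantile processes.
\emph{Ann. Probab.} 20, 1248--1287.
\item Dembo, A. and Zeitouni, O. (1998). \emph{Large Deviations Techniques and
Applications}, 2nd ed. Springer.
\item Dony, J. and Einmahl, U. (2006). Weighted uniform consistency of kernel
density estimators with general bandwidth sequences.
\emph{Electron. J. Probab.} 11, 844--859.
\item Gao, F. (2003). Moderate deviations and large deviations for kernel
density estimators. \emph{J. Theoret. Probab.} 16, 401--418.
\item Gin\'e, E., Koltchinskii, V. and Sakhanenko, L. (2004). Kernel density
estimators: convergence in distribution for weighted sup-norms.
\emph{Probab. Theory Related Fields} 130, 167--198.
\item Gin\'e, E., Koltchinskii, V. and Zinn, J. (2004). Weighted uniform
consistency of kernel density estimators. \emph{Ann. Probab.} 32, 2570--2605.
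\item Gin\'e, E. and Nickl, R. (2010). Confidence bands in density estimation.
\emph{Ann. Statist.} 38, 1122--1170.
\item Louani, D. (1998). Large deviations limit theorems for the kernel density
estimator. \emph{Scand. J. Statist.} 25, 243--253.
\item Mokkadem, A. and Pelletier, M. (2006). Confidence bands for densities,
logarithmic point of view. \emph{ALEA} 2, 231--266. Theorem numbers refer to
arXiv:math/0606526.
\item Mokkadem, A., Pelletier, M. and Worms, J. (2005). Large and moderate
deviations principles for kernel estimation of a multivariate density and its
partial derivatives. \emph{Aust. N. Z. J. Stat.} 47, 489--502.
\item Portier, F. (2026). A uniform relative deviation inequality for
VC-subgraph classes. arXiv:2607.11719.
\item Rosenblatt, M. (1976). On the maximal deviation of $k$-dimensional
density estimates. \emph{Ann. Probab.} 4, 1009--1015.
\item Stute, W. (1984). The oscillation behavior of empirical processes: the
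multivariate case. \emph{Ann. Probab.} 12, 361--379.
\item Varron, D. (2012). A nonstandard uniform functional limit law for the
increments of the multivariate empirical distribution function.
arXiv:1201.5515.
\item Wu, W., Guo, X. and Zhou, W.-X. (2026). Cram\'er-type Gaussian and
bootstrap approximations for maxima of self-normalized sums. arXiv:2612.20356.
\end{list}}

\end{document}
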